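# A SHARP LOGARITHMIC LIMIT ON THE GAIN FROM STABLE INERTIAL STEPS FOR NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Inertial Krasnoselskii-Mann iterations are expected to outperform the plain iteration on the mapping at hand. We fix an arbitrary nonexpansive mapping with a fixed point on a Hilbert space, and count the iterations needed to reach accuracy $\epsilon$ from every starting point in a ball. For the iterations of Shehu and of Boţ, Csetnek and Hendrich, under their parameter conditions, we prove that inertia gains at most a factor $O(\log(1/\epsilon))$, up to constant changes of the accuracy and the radius. Such inertia never changes a polynomial order of convergence that holds uniformly on bounded sets. The logarithm cannot be removed. We construct a nonexpansive mapping on $\ell^2$ for which Shehu's iteration, with inertial factor $1$ and suitable constant parameters, converges linearly from every starting point. From one starting point, every Krasnoselskii-Mann iteration, and every iteration satisfying the conditions of Boţ, Csetnek and Hendrich, has residual at least $ce^{-C\sqrt n}$.

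Keywords and phrases: Nonexpansive Mappings, Inertial Krasnoselskii-Mann Iteration, Lower Bounds, Rate of Convergence, Hilbert Spaces.
2010 Mathematics Subject Classification: 47H09, 47J25, 65K15, 90C25.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $T:H\to H$ be nonexpansive, with a nonempty set of fixed points $F(T)$. We write $G:=I-T$ and call $\|Gx\|$ the residual of $x$. The Krasnoselskii-Mann iteration [12, 14] is

$$x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n,\qquad \beta_n\in[0,1]. \tag{1}$$

If $\beta_n$ stays away from $0$ and $1$, its residual is $O(n^{-1/2})$ [7]. Plane rotations show that this order is exact in the worst case; see [9] for $\beta_n=1/2$.

Following Alvarez and Attouch [1], Boţ, Csetnek and Hendrich [4] studied the inertial iteration

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\beta_n)w_n+\beta_nTw_n. \tag{2}$$

Shehu [18] added an averaging step:

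$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big((1-\beta_n)w_n+\beta_nTw_n\big).\end{cases} \tag{3}$$

Here $x_0=x_1$ and all parameters lie in $[0,1]$. Iteration (3) reduces to (2) when $\alpha_n=1$, and to (1) when also $\theta_n=0$. We consider two sets of conditions:

(C1) $\alpha_n\ge\alpha>0$, $\ \alpha_n(1+\max\{\theta_n,\theta_{n+1}\})\le1$, and $0<\beta\le\beta_n\le\gamma<1$;

(C2) $\alpha_n=1$, $\ \theta_n\le\theta_{n+1}\le\theta<1$, and $0<\beta\le\beta_n\le\frac{\delta-\theta(\Lambda+\sigma)}{\delta(1+\Lambda+\sigma)}$, where $\delta,\sigma>0$ and $\Lambda:=\theta(1+\theta+\delta)$.

Condition (C2) is that of [4]. Condition (C1) covers (1) with $\beta\le\beta_n\le\gamma$. It also covers the hypotheses of [18], where $\alpha_n$ and $\theta_n$ are nondecreasing and $\alpha_n<1/2$. Under those hypotheses Shehu proved weak convergence and the rate $\min_{i\le n}\|Gw_i\|^2=O(1/n)$. He emphasized that $\theta_n=1$ is allowed, and proposed a numerical comparison of (2) and (3).

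This rate has the same order as that of (1). Further results on bounded inertia are given in [8, 15]. The optimal worst-case residual $O(1/n)$ [16] is reached by inertial schemes with large extrapolation coefficients [5, 20]. Faster rates under error bounds are proved in [3, 13]. All these results concern classes of mappings. They leave open whether (2) or (3) can be much faster than (1) on some particular mapping.

The closest earlier work on a single mapping is of two kinds. Estimates of Kobayashi type [2, 11, 19] bound the distance between discrete and continuous trajectories, and have been used to transfer convergence from one to the other [2, 10]. For linear operators on Hilbert spaces, polynomial residual rates are determined by the growth of the resolvent [17]. We know of no earlier comparison of the rates of two such iterations on an arbitrary nonlinear mapping.

Our aim is to give this comparison and to show that it is sharp. Let $N_P(\epsilon,R)$ be the number of iterations that a method $P$ needs to find a point of residual at most $\epsilon$, in the worst case over starting points within distance $R$ of a given fixed point. For every $T$, and any two methods $P,Q$ satisfying (C1) or (C2), we prove that

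$$N_Q(c\epsilon,KR)\ \ge\ \frac{N_P(\epsilon,R)}{C\log(2R/\epsilon)},\qquad 0<\epsilon\le R,$$

where $c,C,K$ depend only on the constants in the conditions. Taking $P$ to be (1) gives a lower bound for the inertial methods on each individual mapping. For polynomial rates the logarithm disappears. The same results hold for the distance to $F(T)$.

We then show that the logarithm is attained. For constant $\theta_n=1$, $\alpha_n=\alpha<1/3$ and $\beta_n=\beta\in(0,1)$, there is a mapping on which (3) needs $O(\log(1/\epsilon))$ iterations. On the same mapping, (1), and (2) under (C2), need at least a constant times $\log^2(1/\epsilon)$, however their parameters are chosen.

Section 2 collects the stability estimates that we use. Section 3 proves the comparison, and Section 4 constructs the example. Section 5 contains final remarks.

## 2. PRELIMINARIES

With $v_n:=x_n-x_{n-1}$, iteration (3) reads

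$$w_n=x_n+\theta_nv_n,\quad v_{n+1}=\alpha_n\theta_nv_n-\alpha_n\beta_n(w_n-Tw_n),\quad x_{n+1}=x_n+v_{n+1}. \tag{4}$$

We put $\rho_n:=\|v_n\|+\|w_n-Tw_n\|$. We also use (4) and $\rho_n$ with $T$ replaced at step $n$ by a mapping $T_n$. Such a family is called *admissible* if $\|T_nw\|\le\|w\|$ for all $n$ and $w$.

**Definition:** Let $K\ge1$. A parameter sequence is *$K$-stable* if

(a) $\alpha_n\theta_n\le1-1/K$ and $\alpha_n\beta_n\ge1/K$ for all $n$;

(b) in every real Hilbert space, for every admissible family, every $m\ge1$ and every pair $(x_m,v_m)$, the solution of (4) satisfies

$$\sup_{n\ge m}\|x_n\|+\Big(\sum_{n\ge m}\rho_n^2\Big)^{1/2}\le K(\|x_m\|+\|v_m\|).$$

It is *stable* if it is $K$-stable for some $K$. A *$K$-stable method* assigns a $K$-stable sequence to each starting point. The assignment may depend on $T$ in any way, so adaptive parameter choices are included.

**Lemma 1:** A sequence satisfying (C1) or (C2) is $K$-stable, with $K$ depending only on the constants in the condition.

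**Proof:** Property (a) is immediate; under (C1) we have $\alpha_n\theta_n\le1/2$. Put $E:=\|x_m\|+\|v_m\|$, $r_n:=\|w_n-T_nw_n\|$ and $q_n:=(1-\beta_n)w_n+\beta_nT_nw_n$. Then

$$\|q_n\|^2\le\|w_n\|^2-\beta_n(1-\beta_n)r_n^2. \tag{5}$$

Assume (C1). Then $\alpha_n':=\alpha_n(1+\theta_{n+1})\in[\alpha,1]$ and

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nq_n,\qquad w_{n+1}=(1-\alpha_n')x_n+\alpha_n'q_n. \tag{6}$$

By (5) and convexity, $M_n:=\max\{\|x_n\|^2,\|w_n\|^2\}$ satisfies $M_{n+1}\le M_n-\alpha\beta(1-\gamma)r_n^2$. Since $M_m\le E^2$ and $\|v_{n+1}\|\le\frac12\|v_n\|+r_n$, property (b) follows.

Assume (C2); we follow the computation in [4]. Here $x_{n+1}=q_n$ and $\beta_nr_n=\|v_{n+1}-\theta_nv_n\|$. Young's inequality with weight $\theta_n+\delta\beta_n$, and the upper bound on $\beta_n$, give

$$\beta_n(1-\beta_n)r_n^2\ge\frac{\delta(1-\beta_n)}{\theta_n+\delta\beta_n}\|v_{n+1}\|^2-\theta\delta\|v_n\|^2\ge(\Lambda+\sigma)\|v_{n+1}\|^2-\theta\delta\|v_n\|^2.$$

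Also,

$$\|w_n\|^2=(1+\theta_n)\|x_n\|^2-\theta_n\|x_{n-1}\|^2+\theta_n(1+\theta_n)\|v_n\|^2,$$

where $x_{m-1}:=x_m-v_m$. By (5), $\Gamma_n:=\|x_n\|^2-\theta_n\|x_{n-1}\|^2+\Lambda\|v_n\|^2$ satisfies $\Gamma_{n+1}\le\Gamma_n-\sigma\|v_{n+1}\|^2$. Since $\Gamma_m\le(1+\Lambda)E^2$, induction gives $\|x_n\|^2\le(1+\Lambda)E^2/(1-\theta)$. Summation then bounds $\sum\|v_n\|^2$ by a constant times $E^2$. Finally, $r_n\le(\|v_{n+1}\|+\|v_n\|)/\beta$. This gives (b). ∎

We say that $(x_n,v_n)$ solves (4) *with errors* $\epsilon_n$ if $(x_{n+1},v_{n+1})$ differs from the result of step $n$ by a pair $(e_n,e_n')$ with $\|e_n\|+\|e_n'\|\le\epsilon_n$.

**Lemma 2:** For a $K$-stable sequence and an admissible family, every solution with errors $\epsilon_n$ satisfies

$$\max_{m\le n\le m+N}\|x_n\|+\Big(\sum_{n=m}^{m+N}\rho_n^2\Big)^{1/2}\le K\Big(\|x_m\|+\|v_m\|+\sum_{n=m}^{m+N-1}\epsilon_n\Big).$$

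**Proof:** Replace $T_n$ by a linear map of rank at most one and norm at most one that sends $w_n$ to $T_nw_n$. The recursion becomes linear. Its solution is the sum of the exact solution started from $(x_m,v_m)$ at index $m$ and the exact solutions started from $(e_n,e_n')$ at the indices $n+1$. The left-hand side is a seminorm of the solution, so we may apply (b) to each summand. ∎

Since $G$ is $2$-Lipschitz, the equation $u'=-Gu$ has a unique solution on $[0,\infty)$ for each initial point. We call it a *flow line* and write $g(t):=Gu(t)$. The function $g$ is locally Lipschitz, hence differentiable almost everywhere. Put $d(x):=\operatorname{dist}(x,F(T))$. The next lemma is standard.

**Lemma 3:** For flow lines $u,\bar u$ and $0\le a\le b$,

$$\|u(b)-\bar u(b)\|^2+\int_a^b\|Gu-G\bar u\|^2\,dt\le\|u(a)-\bar u(a)\|^2. \tag{7}$$

The functions $\|g(t)\|$, $d(u(t))$ and $\|u(t)-z\|$, $z\in F(T)$, are nonincreasing. Moreover,

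$$\int_a^b\|g'\|\,dt\le\sqrt{b-a}\,\|g(a)\|,\qquad t\|g(t)\|^2\le d(u(0))^2. \tag{8}$$

**Proof:** Nonexpansiveness means that $2\langle x-y,Gx-Gy\rangle\ge\|Gx-Gy\|^2$, which gives (7). Take $\bar u=u(\cdot+h)$, divide by $h^2$, and let $h\to0$. By Fatou's lemma,

$$\|g(b)\|^2+\int_a^b\|g'\|^2\,dt\le\|g(a)\|^2.$$

The remaining claims follow from the Cauchy-Schwarz inequality and from (7) with $\bar u$ a fixed point. ∎

## 3. COMPARISON OF RATES

In this section $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. We first show that a stable iteration follows a flow line.

**Lemma 4:** Let $(x_n,v_n)_{n\ge m}$ solve (4) for $T$, with $K$-stable parameters, and let $u$ be the flow line with $u(0)=x_m$. There are times $t_n$ with $(n-m)/K\le t_n\le K(n-m)$ such that, for every $N\ge0$,

$$\Big(\sum_{n=m}^{m+N}\rho_n^2\Big)^{1/2}\le C\Big[\|v_m\|+\int_0^{K(N+1)}\|g'\|\,dt+\Big(\sum_{n=m}^{m+N}\|g(t_n)\|^2\Big)^{1/2}\Big] \tag{9}$$

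and

$$\|x_n-u(t_n)\|+\|v_n\|\le C\sqrt{N+1}\,\rho_m,\qquad m\le n\le m+N. \tag{10}$$

**Proof:** Define $t_m=h_m=0$, $h_{n+1}=\alpha_n\theta_nh_n+\alpha_n\beta_n$ and $t_{n+1}=t_n+h_{n+1}$. By (a), $1/K\le h_n\le K$ for $n>m$. Put

$$\tilde x_n:=u(t_n),\quad\tilde v_n:=-h_ng(t_n),\quad\tilde w_n:=\tilde x_n+\theta_n\tilde v_n,\quad V_n:=\int_{t_n}^{t_n+K}\|g'\|\,dt.$$

For $0\le t\le K$ we have

$$\|g(t_n+t)-g(t_n)\|\le V_n,\qquad\|u(t_n+t)-u(t_n)+tg(t_n)\|\le KV_n. \tag{11}$$

Taking $t=\theta_nh_n$ gives $\|G\tilde w_n-g(t_n)\|\le3KV_n$. One step of (4) from $(\tilde x_n,\tilde v_n)$ produces the velocity

$$-h_{n+1}g(t_n)-\alpha_n\beta_n\big(G\tilde w_n-g(t_n)\big).$$

By (11) with $t=h_{n+1}$, the pair $(\tilde x_n,\tilde v_n)$ therefore solves (4) with errors $8KV_n$. Hence $(x_n-\tilde x_n,v_n-\tilde v_n)$ solves (4), with errors of the same size, for the admissible family $T_nw:=T(\tilde w_n+w)-T\tilde w_n$. Its initial value is $(0,v_m)$.

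Each $t$ belongs to at most $K^2+1$ of the intervals $[t_n,t_n+K]$. Thus $\sum_{n=m}^{m+N}V_n\le CJ$, where

$$J:=\|v_m\|+\int_0^{K(N+1)}\|g'\|\,dt.$$

Lemma 2 gives

$$\max_{m\le n\le m+N}\|x_n-u(t_n)\|+\Big(\sum_{n=m}^{m+N}\big(\|v_n-\tilde v_n\|+\|Gw_n-G\tilde w_n\|\big)^2\Big)^{1/2}\le CJ. \tag{12}$$

Since $\|\tilde v_n\|+\|G\tilde w_n\|\le(K+1)\|g(t_n)\|+3KV_n$, we obtain (9).

Finally, $\|g(t)\|\le\|Gx_m\|\le2\rho_m$, and so $J\le C\sqrt{N+1}\,\rho_m$ by (8). Now (9) and (12) give (10). ∎

Fix $z\in F(T)$. For a method $P$ started from $x_0=x_1$, define

$$N_P(\epsilon,R):=\sup_{\|x_1-z\|\le R}\ \inf\{n\ge1:\|Gw_n\|\le\epsilon\},$$

$$D_P(\epsilon,R):=\sup_{\|x_1-z\|\le R}\ \inf\{n\ge1:d(w_n)\le\epsilon\}.$$

Both are nonincreasing in $\epsilon$. For a $K$-stable method the first is finite, by (b). The second may be infinite.

**Theorem 1:** Let $T:H\to H$ be nonexpansive, let $z\in F(T)$, and let $P$ and $Q$ be $K$-stable methods. There are $c,C>0$, depending only on $K$, such that for $0<\epsilon\le R$ and $k=\lceil\log_2(R/\epsilon)\rceil$,

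$$N_P(\epsilon,R)\le C\sum_{j=0}^kN_Q(c\,2^j\epsilon,KR). \tag{13}$$

The same inequality holds with $D_P,D_Q$ in place of $N_P,N_Q$.

**Proof:** Let $B$ be the closed ball with centre $z$ and radius $KR$, and abbreviate $N_Q(\cdot,KR)$ and $D_Q(\cdot,KR)$ to $N_Q(\cdot)$ and $D_Q(\cdot)$. Run $P$ from a point with $\|x_1-z\|\le R$. Applying (b) to the mapping $w\mapsto T(z+w)-z$ shows that all $x_n$ lie in $B$. Flow lines that start in $B$ stay in $B$.

*Step 1: a flow line in $B$ with $\|g(0)\|\le2r$ satisfies $\|g(t)\|\le r$ for $t\ge CN_Q(r/2)$.*

Put $N:=N_Q(r/2)$ and run $Q$ from $u(0)$. For some $n\le N$ this run produces a point $w$ with $\|Gw\|\le r/2$. By (10), $\|w-u(t_n)\|\le Cr\sqrt N$, where $t_n\le KN$. The flow line $\bar u$ starting at $w$ has residual at most $r/2$ at all times. If $\|g(t_n+b)\|>r$, then (7) gives

$$\frac{br^2}{4}\le\int_0^b\|g(t_n+t)-G\bar u(t)\|^2\,dt\le Cr^2N.$$

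Hence $b\le CN$, which proves the claim.

*Step 2: if the run of $P$ has $\rho_m\le r$, then $\rho_n\le r/2$ for some $n$ with $m\le n\le m+CN_Q(cr)$.*

Let $u(0)=x_m$, so that $\|g(0)\|\le2r$. Let $i\ge1$ be an integer, to be chosen. Applying Step 1 $i+1$ times gives $\|g(a)\|\le2^{-i}r$ for

$$a:=C(i+1)N_Q(2^{-i-1}r)\ge1.$$

By (8),

$$\int_0^{K(N+1)}\|g'\|\,dt\le2r\sqrt a+2^{-i}r\sqrt{K(N+1)}.$$

At most $Ka+1$ of the times $t_n$ are smaller than $a$, so

$$\sum_{n=m}^{m+N}\|g(t_n)\|^2\le4r^2(Ka+1)+4^{-i}r^2(N+1).$$

It follows from (9) that

$$\min_{m\le n\le m+N}\rho_n\le C_1r\Big(\sqrt{\frac a{N+1}}+2^{-i}\Big),$$

where $C_1\ge1$ depends only on $K$. Choose $i=\lceil\log_2(4C_1)\rceil$ and $N=\lceil16C_1^2a\rceil$. This proves the claim.

Since $\rho_1\le2R$, we can apply Step 2 successively with $r=2^{1-j}R$, $j=0,\dots,k$. This reaches an index with $\rho_n\le\epsilon$. As $2^{-j}R\ge2^{k-j-1}\epsilon$, inequality (13) follows.

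For the distance, we may assume that the values of $D_Q$ used below are finite.

*Step 3: a flow line in $B$ with $d(u(0))\le2r$ satisfies $d(u(t))\le r$ for $t\ge CD_Q(r/2)$.*

Put $N:=D_Q(r/2)$ and $b:=MN$. By (8), $\|g(b)\|\le2r/\sqrt{MN}$. Run $Q$ from $u(b)$. For some $n\le N$ it produces a point $w$ with $d(w)\le r/2$. By (10), $\|w-u(b+t_n)\|\le Cr/\sqrt M$. This is at most $r/2$ for a suitable $M=M(K)$, and the claim follows.

*Step 4: if the run of $P$ has $d(x_m)+\|v_m\|\le r$, then $d(x_n)+\|v_n\|\le r/2$ for some $n$ with $m\le n\le m+CD_Q(cr)$.*

By repeated use of Step 3, there is $a=CD_Q(cr)\ge1$ such that every flow line in $B$ with $d(u(0))\le Kr$ has $d(u(a))\le r/4$. Put $N:=\lceil Ka\rceil$. Apply (b) with the origin moved to the fixed point nearest to $x_m$. For each positive integer $M$, this gives an index $m'\in[m,m+MN]$ with

$$d(x_{m'})\le Kr,\qquad\rho_{m'}\le Kr/\sqrt{MN}.$$

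Use Lemma 4 from index $m'$, and take $n=m'+N$, so that $t_n\ge a$. Then

$$d(x_n)+\|v_n\|\le r/4+Cr/\sqrt M\le r/2$$

for a suitable $M=M(K)$.

Since $d(x_1)\le R$ and $d(w_n)\le d(x_n)+\|v_n\|$, successive applications of Step 4 give (13) for the distance. This completes the proof. ∎

**Corollary 1:** Under the assumptions of Theorem 1, the following statements hold, and so do their analogues for $D_P,D_Q$.

(i) $N_P(\epsilon,R)\le C\log(2R/\epsilon)\,N_Q(c\epsilon,KR)$ for $0<\epsilon\le R$.

(ii) Let $\tau>0$. If $N_Q(\epsilon,R)=O(\epsilon^{-\tau})$ as $\epsilon\to0$ for every $R$, then the same is true of $N_P$. This also holds with $o$ in place of $O$.

(iii) Let $p\ge0$. If $N_Q(\epsilon,R)=O(\log^p(1/\epsilon))$ for every $R$, then $N_P(\epsilon,R)=O(\log^{p+1}(1/\epsilon))$ for every $R$.

**Proof:** For (i) and (iii), bound every term of (13) by the first. For (ii), the terms of (13) multiplied by $\epsilon^\tau$ are dominated by a constant times $2^{-j\tau}$. Sum this series, using dominated convergence for the statement with $o$. ∎

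Part (ii) says that whenever (3) achieves $\min_{i\le n}\|Gw_i\|=O(n^{-1/\tau})$ uniformly on bounded sets, under the hypotheses of [18], the plain iteration with $\beta_n=1/2$ does so too. The converse also holds.

## 4. SHARPNESS OF THE LOGARITHMIC FACTOR

For a constant triple $P=(\alpha,\beta,\theta)$ with $\alpha\theta<1$ and $\alpha\beta>0$, define

$$h:=\frac{\alpha\beta}{1-\alpha\theta},\qquad\nu(P):=1-h+2h\Big(\theta-\frac{\alpha\theta}{1-\alpha\theta}\Big).$$

Under (C1) we have $h<1$ and the last bracket is nonnegative, so $\nu(P)>0$. Two cases will be important:

$$\nu(1,\beta,0)=1-\beta,\qquad\nu(\alpha,\beta,1)=1+\frac{\alpha\beta(1-3\alpha)}{(1-\alpha)^2}. \tag{14}$$

The next lemma shows that $\nu$ measures how strongly the iteration damps a slow rotation. We regard $\mathbb C$ as a real Hilbert space.

**Lemma 5:** Let $P$ be such a triple. For small $\omega>0$ there are complex numbers $\kappa=O(1)$, $h'=h+O(\omega)$ and $\zeta=1+O(\omega)$, with

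$$|\zeta|=1-\tfrac12h\nu(P)\omega^2+O(\omega^3),$$

that have the following property. If complex sequences satisfy (3) with $Tw_n$ replaced by $e^{i\omega}w_n+\omega^2F_n$, then $\xi_n:=x_n+\kappa v_n$ satisfies

$$\xi_{n+1}=\zeta\xi_n+h'\omega^2F_n. \tag{15}$$

**Proof:** Put $a:=\alpha\theta$ and $\mu:=e^{i\omega}-1$. The sequence $x_n$ satisfies a linear recursion of order two, with forcing term $\alpha\beta\omega^2F_n$ and characteristic equation

$$(X-1)(X-a)=\alpha\beta\mu\big(1+(1+\theta)(X-1)\big).$$

At $\mu=0$ its roots $1$ and $a$ are simple. Thus the roots are $\zeta'=a+O(\omega)$ and

$$\zeta=1+h\mu+h^2\Big(\theta-\frac a{1-a}\Big)\mu^2+O(\omega^3).$$

Substituting $\mu=i\omega-\omega^2/2+O(\omega^3)$ gives the formula for $|\zeta|$. Moreover,

$$x_{n+1}-\zeta'x_n=\zeta(x_n-\zeta'x_{n-1})+\alpha\beta\omega^2F_n.$$

Dividing by $1-\zeta'$ gives (15), with $\kappa=\zeta'/(1-\zeta')$ and $h'=\alpha\beta/(1-\zeta')$. ∎

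**Theorem 2:** Let $Q$ be a constant triple satisfying (C1), and let $0\le s<\nu(Q)$ and $p\ge1$. There are a nonexpansive mapping $T:\ell^2\to\ell^2$ with $F(T)=\{0\}$ and a point $\bar x$ with the following properties.

(i) There are $c,C>0$ such that, from every starting point, $Q$ satisfies

$$\|x_n\|+\|w_n\|\le C(1+\|x_1\|)\exp(-cn^{1/p}),\qquad n\ge1.$$

(ii) Let $P$ be a parameter sequence of one of these types:

- (I) $P$ is constant and stable, and $\nu(P)\le s$;
- (II) $s\ge1$, and $P$ is stable with $\alpha_n=1$ for all $n$;
- (III) $s\ge1$, and $P$ is iteration (1) with arbitrary $\beta_n\in[0,1]$.

Then there are $c,C>0$ such that the run of $P$ from $\bar x$ satisfies

$$2\|w_n\|\ge\|Gw_n\|\ge c\exp(-Cn^{1/(p+1)}),\qquad n\ge1.$$

The mapping consists of chains of slowly rotating discs. Each disc drives the next one as long as its own amplitude exceeds a threshold. Under $Q$, all discs of a chain fall below the threshold together. Under $P$, a driven disc stays above the threshold, so the discs can only stop one after another. The failure of averaging to damp a rotation on an annulus also underlies the example of Chidume and Mutangadura [6] for pseudocontractions.

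**Proof:** Constants may depend on $Q,s,p$, and from Step 3 onward also on $P$. They do not depend on $n$, on the indices $j,l$, or on the angle $\omega$.

*Step 1: construction.*

Write $\nu:=\nu(Q)$ and $A:=1+(s+\nu)/4$. Since $1+s/2<A<1+\nu/2$, we can choose $\eta>0$ so small that

$$A+\eta\le(1+\nu/2)(1-2\eta),\qquad A-2\eta\ge(1+s/2)(1+3\eta). \tag{16}$$

Let $\Pi_r$ be the projection of $\mathbb C$ onto the closed disc of radius $r$ about $0$. The mapping $S_{a,b}:=\Pi_b\circ(I-\Pi_a)$ is nonexpansive. It preserves directions, and $|S_{a,b}(y)|=\min\{[|y|-a]_+,b\}$. Put

$$L:=A/\eta>1,\qquad f:=LS_{1,\eta}.$$

Then $f$ is $L$-Lipschitz and $|f|\le A$. Also, $f(y)=0$ for $|y|\le1$, and $f(y)=Ay/|y|$ for $|y|\ge1+\eta$. For $0<\omega<1$ define

$$\Psi_\omega(y,y'):=e^{i\omega}\big[(1-\omega^2)S_{\eta\omega^2,A}(y)+\omega^2f(y')\big].$$

Note that $|\Psi_\omega|\le A$.

Identify $\ell^2$ with the space of square-summable complex arrays $x=(x^{j,l})_{j,l\ge1}$. Let

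$$b_{j,l}:=e^{-j}L^{-l},\qquad\omega_j:=\omega_*j^{-p/2},$$

where $\omega_*\in(0,1)$ is a small constant chosen in Step 2. We call $y^{j,l}:=x^{j,l}/b_{j,l}$ the *normalized coordinates* of $x$, and set $x^{j,0}=y^{j,0}=0$. Define

$$(Tx)^{j,l}:=b_{j,l}\,\Psi_{\omega_j}(y^{j,l},y^{j,l-1}).$$

The mapping $T$ takes values in the compact convex set $\Omega:=\{x:|y^{j,l}|\le A\text{ for all }j,l\}$, and $T0=0$. Since $Lb_{j,l}=b_{j,l-1}$, convexity of the square gives

$$|(Tx-T\tilde x)^{j,l}|^2\le(1-\omega_j^2)|(x-\tilde x)^{j,l}|^2+\omega_j^2|(x-\tilde x)^{j,l-1}|^2.$$

Summing over $j$ and $l$ shows that $T$ is nonexpansive. Let $\bar x$ be the point all of whose normalized coordinates equal $1+3\eta$.

*Step 2: proof of (i).*

Write $Q=(\alpha,\beta,\theta)$. First run (6) from an arbitrary pair $(x_1,w_1)\in\Omega\times\Omega$. All later pairs lie in $\Omega\times\Omega$, and (4) holds from index $2$ onward.

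Fix $j,l$ and put $\omega:=\omega_j$. In the next two paragraphs, $x_n,v_n,w_n$ denote normalized $(j,l)$ coordinates.

For $|y|\le A$ we have $|S_{\eta\omega^2,A}(y)-y|\le\eta\omega^2$. Hence the normalized coordinate of the value of $T$ at step $n$ is $e^{i\omega}w_n+\omega^2F_n$, where

$$F_n=e^{i\omega}(-w_n+F_n'),\qquad|F_n'|\le A+\eta.$$

In particular $|v_{n+1}|\le\frac12|v_n|+C\omega$, so $v_n=O(\omega)$ for $n\ge2+\omega^{-2}$. For these $n$, both $x_n$ and $w_n$ equal $\xi_n+O(\omega)$. Lemma 5 and (16) give

$$|\xi_{n+1}|\le\big(1-h(1+\nu/2)\omega^2\big)|\xi_n|+h(1+\nu/2)\omega^2(1-2\eta)+O(\omega^3).$$

Therefore $|x_n|,|w_n|\le1-\eta+O(\omega)$ for all $n\ge C\omega^{-2}$. Choose $\omega_*$ so small that the preceding estimates apply and the last bound is at most $1$.

This holds for all $l$ simultaneously. From then on, every term involving $f$ vanishes in chain $j$. By (6), $M_n:=\max\{|x_n|,|w_n|\}$ then satisfies

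$$M_{n+1}\le M_n-\alpha\beta\min\{M_n,\eta\omega^2\}.$$

After $C\omega^{-2}$ further steps we have $M_n\le\eta\omega^2$, and from there $M_n$ decays geometrically. Thus, for a constant $C_0$ and all $n$,

$$M_n\le A\min\{1,e^{-\alpha\beta(n-C_0j^p)}\}.$$

We now return to vectors in $\ell^2$. Treat separately the chains with $C_0j^p\le n/2$ and the remaining ones. Using the weights $b_{j,l}$, we get

$$\|x_n\|+\|w_n\|\le Ce^{-\alpha\beta n/2}+Ce^{-(n/(2C_0))^{1/p}}\le C\exp(-cn^{1/p}). \tag{17}$$

Next let $x_1=w_1$ be arbitrary. Since $T$ takes values in $\Omega$, (6) shows that

$$\max\{\operatorname{dist}(x_m,\Omega),\operatorname{dist}(w_m,\Omega)\}\le(1-\alpha\beta)^{m-1}\|x_1\|.$$

The mapping $(x_m,w_m)\mapsto(x_{m+1},w_{m+1})$ in (6) is nonexpansive for the maximum of the two norms. At $m=\lceil n/2\rceil$, compare the run with the one started from the projections of $x_m,w_m$ onto $\Omega$. Together with (17), this proves (i). In particular, $F(T)=\{0\}$.

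*Step 3: a scalar run with small steps.*

Let $P$ be as in (ii), and let $K$ be its stability constant; put $K=1$ for type (III). Fix $j$ so large that $\omega:=\omega_j$ is small in terms of $P$. Let $\hat x_n,\hat v_n,\hat w_n$ be the run of $P$ for the mapping $\hat\Psi(y):=\Psi_\omega(y,y)$ on $\mathbb C$, started from $1+3\eta$. We claim that

$$|\hat v_n|\le C\omega\qquad\text{for all }n. \tag{18}$$

Uniformly on $\mathbb C$ we have $\hat\Psi=\Pi_A+O(\omega)$. For type (III), the run stays in the disc of radius $A$, and (18) follows at once.

For the other types, put $\hat\rho_n:=|\hat v_n|+|\hat w_n-\Pi_A\hat w_n|$, so that $\hat\rho_1=0$. Given $m$, let $y_0:=\Pi_A\hat x_m$. Then $|\hat x_m-y_0|+|\hat v_m|\le2\hat\rho_m$. The pair $(\hat x_n-y_0,\hat v_n)$ solves (4) with errors $O(\omega)$ for the admissible mapping $w\mapsto\Pi_A(y_0+w)-y_0$. With $N:=\lceil16K^2\rceil$, Lemma 2 gives

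$$\Big(\sum_{n=m}^{m+N}\hat\rho_n^2\Big)^{1/2}\le2K\hat\rho_m+C\omega.$$

So some $m'\in(m,m+N]$ has $\hat\rho_{m'}\le\hat\rho_m/2+C\omega$, and all intermediate terms are at most $2K\hat\rho_m+C\omega$. Induction from $m=1$ proves (18).

*Step 4: $|\hat w_n|\ge1+\eta$ for all $n$.*

On the annulus $\mathcal A:=\{1+\eta\le|y|\le1+3\eta\}$ we have

$$\hat\Psi(y)=e^{i\omega}\Big[y+\omega^2(A-\eta-|y|)\frac y{|y|}\Big]+O(\omega^4), \tag{19}$$

and $A-\eta-|y|\ge\frac s2|y|+\eta$ by (16). We show that

$$\hat w_m,\dots,\hat w_{m'-1}\in\mathcal A\quad\Longrightarrow\quad|\hat x_{m'}|\ge|\hat x_m|-C\omega. \tag{20}$$

For type (I), apply Lemma 5 to $P$, with $h$ and $\xi_n$ now referring to $P$. By (18), both $\hat x_n$ and $\hat w_n$ equal $\xi_n+O(\omega)$. Whenever $\hat w_n\in\mathcal A$, (15), (16) and (19) give

$$|\xi_{n+1}|-|\xi_n|=h\omega^2\big[A-\eta-(1+\nu(P)/2)|\xi_n|\big]+O(\omega^3)\ge h\eta\omega^2-C\omega^3\ge0.$$

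This proves (20).

For types (II) and (III) we have $s\ge1$. Then (19) gives $\operatorname{Re}(\hat\Psi(y)/y)\ge1$ on $\mathcal A$ for small $\omega$. Since $\alpha_n=1$, whenever $\hat w_n\in\mathcal A$ we get

$$|\hat x_{n+1}|\ge|\hat w_n|\ge|\hat x_n|+\theta_n(|\hat x_n|-|\hat x_{n-1}|).$$

As $\theta_n\le1-1/K$, induction and (18) yield

$$|\hat x_n|-|\hat x_{n-1}|\ge-C\omega(1-1/K)^{n-m},\qquad m<n\le m'.$$

Summation proves (20).

Suppose now that $m'$ is the first index with $|\hat w_{m'}|<1+\eta$. Let $m-1$ be the last earlier index with $|\hat w_{m-1}|\ge1+3\eta$; it exists because $\hat w_1=1+3\eta$. By (18) and (20), $|\hat w_{m'}|\ge1+3\eta-C\omega$. This is a contradiction for small $\omega$.

*Step 5: proof of (ii).*

Run $P$ from $\bar x$, and let $x_n^l,v_n^l,w_n^l$ be the normalized $(j,l)$ coordinates of the run. Put $E_l(n):=|w_n^l-\hat w_n|$ for $l\ge1$, and $E_0(n):=1$.

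The pair $(x_n^l-\hat x_n,v_n^l-\hat v_n)$ starts from zero. It solves (4) for the admissible family

$$T_nw:=e^{i\omega}(1-\omega^2)\big[S_{\eta\omega^2,A}(\hat w_n+w)-S_{\eta\omega^2,A}(\hat w_n)\big]$$

with errors

$$2\omega^2|f(w_n^{l-1})-f(\hat w_n)|\le2L\omega^2E_{l-1}(n).$$

For $l=1$ the last inequality uses $|f|\le A\le L$. Lemma 2 gives

$$E_l(n)\le2KL\omega^2\sum_{k=1}^{n-1}E_{l-1}(k).$$

For type (III) this inequality follows directly from $E_l(n+1)\le E_l(n)+L\omega^2E_{l-1}(n)$. By induction on $l$,

$$E_l(n)\le(2KL\omega^2)^l\binom{n-1}{l}\le\Big(\frac{2eKL\omega^2n}{l}\Big)^l.$$

Thus $E_l(n)\le\eta$ whenever $n\le\eta l/(2eKL\omega^2)$. For these $n$, Step 4 gives $|w_n^l|\ge1$.

The point $\Psi_\omega(y,y')$ lies within $A\omega^2$ of the line $e^{i\omega}\mathbb Ry$. Hence, for $|y|\ge1$ and small $\omega$,

$$|\Psi_\omega(y,y')-y|\ge\sin\omega-A\omega^2\ge\omega/2.$$

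Take $l=j$. We have shown that there are $j_0$ and $c_0>0$ such that

$$\|Gw_n\|\ge\tfrac12\,\omega_j(eL)^{-j}\qquad\text{if }j\ge j_0\text{ and }n\le c_0j^{p+1}.$$

The choice $j=\max\{j_0,\lceil(n/c_0)^{1/(p+1)}\rceil\}$ gives the lower bound in (ii). Finally, $\|Gw_n\|\le2\|w_n\|$ because $T0=0$. This completes the proof. ∎

**Remark:**

- For the mapping of Theorem 2, $N_Q$ and $D_Q$ are $O(\log^p(1/\epsilon))$ on every ball. For $R\ge\|\bar x\|$ and small $\epsilon$, $N_P$ and $D_P$ are at least $c\log^{p+1}(1/\epsilon)$. So Corollary 1(i) is sharp, and Corollary 1(iii) is sharp for every $p\ge1$.
- By (14), $\nu(\alpha,\beta,1)>1$ exactly when $\alpha<1/3$. For example, $Q=(1/5,1/2,1)$ satisfies the hypotheses of [18] and has $\nu(Q)=17/16$. Take $s=p=1$. Then (3) converges linearly, whereas (1), and (2) under (C2), have residual at least $ce^{-C\sqrt n}$ from $\bar x$. One mapping and one starting point work against all these parameter sequences, including adaptively chosen ones.
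- Inertia can also lose the full logarithm. If $1/3<\alpha<1/2$ and $0<\beta<1$, then $P=(\alpha,\beta,1)$ has $\nu(P)<1$. Theorem 2 applies with $s=\nu(P)$ and with $Q$ equal to (1) for a sufficiently small constant relaxation parameter.
- The theorem also separates two plain iterations. If $0<\beta<\beta'<1$, there is a nonexpansive mapping on which (1) converges linearly from every point with parameter $\beta$, but fails to do so from some point with parameter $\beta'$.

## 5. CONCLUDING REMARKS

On a given nonexpansive mapping of a Hilbert space, the inertial iterations of [4] and [18] can save at most a logarithmic factor in the number of iterations, in the sense of Theorem 1. The iteration of [18] saves exactly this factor on a suitable mapping, even against that of [4].

Theorem 1 concerns counts that are uniform over a ball of starting points. It does not exclude gains from an individual starting point, or gains by a constant factor. It also does not cover schemes with unbounded extrapolation coefficients or with $\alpha_n\theta_n\to1$. The mapping in Theorem 2 acts on an infinite-dimensional space, and we do not know whether the full logarithmic gap occurs in finite dimensions.
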